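# Conditional Quadratic Lower Bounds for Stieltjes Quadratic Minimization with Indicator Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez and Han showed that convex submodular minimization with indicator variables, which includes sparse and robust inference in Markov random fields (MRFs), is polynomially solvable. We prove limits on how fast it can be solved. Under the $k$-cycle hypothesis, neither inference problem can be solved to arbitrary inverse-polynomial additive accuracy in time $O(N^{2-\delta})$ for any $\delta>0$. This holds even for Gaussian fields with unit weights on $N$-vertex graphs of maximum degree four. The same conditional bound applies to a single extreme base of the sparse problem, for which it is tight. For dense Stieltjes matrices with a nonnegative linear term and inactive bounds, we show unconditionally that the arithmetic complexity of an exact extreme base has the same exponent as matrix multiplication.

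## 1. Introduction

Let $Q\in\mathbb R^{N\times N}$ be a Stieltjes matrix, that is, a positive definite matrix with nonpositive off-diagonal entries. This paper concerns the time needed to solve

$$\min_{x\in\mathbb R^N,\ z\in\{0,1\}^N}\left\{x^\top Qx-2a^\top x+d^\top z:\ \ell_iz_i\le x_i\le u_iz_i\ \ \forall i\in[N]\right\}.\tag{1}$$

Atamtürk and Gómez [3] reduced (1) to binary submodular minimization when $a\ge0$ and the bounds are inactive. Gómez and Han [11] removed these restrictions and allowed any convex submodular objective, obtaining polynomial algorithms for sparse and robust MRF inference. They also accelerated the main step of such algorithms, the computation of an *extreme base*, which consists of the values of $N$ nested convex subproblems. For (1), their parametric method takes $O(N^3)$ operations, the same as their bound for one subproblem. With inactive bounds, a Cholesky factorization achieves this too [16].

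There are reasons to hope for much faster algorithms when $Q$ is sparse. In Gaussian MRFs, one subproblem can be solved accurately in nearly linear time. The version with a fixed finite set of labels is a minimum cut problem [14], and so takes almost linear time [9]. Specialized algorithms exist for trees and other structured graphs [5]. One may therefore ask whether (1), or at least one extreme base, can be computed in almost linear time.

We know of no published superlinear lower bound, conditional or not, for the Stieltjes case. The $\Omega(N\log N)$ bound for deterministic submodular minimization [8] counts oracle queries and does not apply to explicit instances. The closest results concern other problems. Musco et al. [17] reduce triangle detection to accurate computation of quantities such as the trace of an inverse. Probst Gutenberg et al. [18] reduce cycle detection to partially dynamic shortest paths.

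### Contributions

*1. Under the $k$-cycle hypothesis, sparse and robust Gaussian MRF inference require essentially quadratic time at inverse-polynomial additive accuracy.*

The hard instances have maximum degree four, unit weights, observations in $[0,1]$, and fixed cost $1/4$ at every vertex. The same reduction gives exponent $3/2$ under a hypothesis on Max-3-SAT. The main difficulty is that many supports must be made to tie, without solving the subproblems that determine their values. We do this by building the graph from orthogonal matrices, so that every term except the one that detects cycles has a closed form.

*2. We determine the exponent of computing an extreme base in two settings.*

For the sparse instances above, under the same hypothesis and accuracy, the exponent is $2$. Solving the $N$ subproblems independently is thus essentially optimal. For dense Stieltjes matrices with $a\ge0$ and inactive bounds, the exponent in exact arithmetic equals the matrix multiplication exponent $\omega$, with no hypothesis.

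### Outline

Section 2 gives notation and the hardness assumptions, and §3 defines the inference problems. The main reduction is in §4. Extreme bases are treated in §5, and §6 concludes.

## 2. Preliminaries

### 2.1. Notation and extreme bases

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, $e^S$ for the characteristic vector of $S$, and $y(S)=\sum_{i\in S}y_i$. Subscripts by sets denote subvectors and submatrices. The entrywise absolute value of a matrix $W$ is $|W|$. The notation $\tilde O$ hides polylogarithmic factors.

A Stieltjes matrix has a nonnegative inverse. Hence, if $a\ge0$, $\ell\le0$ and $u=\infty$, the bounds in (1) are inactive on the support. The problem is then to minimize $v(S)+d(S)$, where

$$v(S)=\min\{x^\top Qx-2a^\top x:\ x_i=0\ \ \forall i\notin S\}=-a_S^\top (Q_{SS})^{-1}a_S .$$

The function $v$ is nonincreasing and submodular [3]. As in [11], the *extreme base* of an ordering of $[N]$ means the sequence of values of $v$ on the prefixes of that ordering.

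We use the following special case of Edmonds' greedy inequality.

**Lemma 1.** *Let $K\in\mathbb R^{r\times r}$ be symmetric and entrywise nonnegative, let $y\in\mathbb R^r$, and put $g(S)=y(S)-(e^S)^\top Ke^S$. If $g([i])=0$ for all $i\in[r]$, then $g\ge0$.*

*Proof.* The assumption gives $y_i=K_{ii}+2\sum_{j<i}K_{ij}$. Therefore $g(S)=2\sum_{i\in S}\sum_{j<i,\,j\notin S}K_{ij}\ge0$. ∎

### 2.2. Hardness assumptions

Except in Theorem 3, running times refer to a word RAM with logarithmic word size, and algorithms may be randomized with bounded error.

**Hypothesis 1** ($k$-cycle [2, 18]). *For every $\delta>0$ there is a $k$ such that directed cycles of length $k$ cannot be detected in time $O(m^{2-\delta})$ in digraphs with $m$ arcs.*

**Hypothesis 2** (Max-3-SAT; see [15]). *For no $\delta>0$ can Max-3-SAT on $r$ variables be solved in time $O(2^{(1-\delta)r})$.*

We work with closed walks. The next lemma is known: part (i) is color coding [1], and part (ii) follows Lincoln, Vassilevska Williams and Williams [15].

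**Lemma 2.** *Let $\theta\ge1$. Suppose that, for every fixed $k$, closed walks of length $k$ can be detected in time $\tilde O(m^\theta)$.*

*(i) If $\theta<2$, then Hypothesis 1 fails.*

*(ii) If $\theta<3/2$, then Hypothesis 2 fails.*

*Proof.* (i) Color the vertices randomly with $\mathbb Z_k$, and keep only the arcs from color $i$ to color $i+1$. Every remaining closed walk of length $k$ is a cycle, and a given $k$-cycle survives with probability at least $k^{-k}$. A constant number of repetitions suffices.

(ii) Split the variables into $k=3q$ nearly equal blocks, arranged in a circle, with $q\ge2$. Any three blocks lie in a window of $2q+1$ consecutive blocks. Assign each clause to a window containing its variables. Enumerate the $r^{O(k)}$ choices of the number $t_i$ of satisfied clauses assigned to each window $i$.

For each choice, form a digraph whose $i$th layer consists of the assignments to blocks $i,\dots,i+2q-1$. Each assignment to window $i$ that satisfies exactly $t_i$ of its clauses gives an arc between its restrictions in layers $i$ and $i+1$. Closed walks of length $k$ correspond to full assignments with the chosen counts. Here $m=O(2^{(2/3+1/k)r})$, and $\theta(2/3+1/k)<1$ for large $k$. ∎

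## 3. Gaussian MRF inference

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $N$ vertices, with observations $a\in\mathbb R^{\mathcal V}$ and a penalty $\lambda$. We consider the two models of [11, §3] with quadratic terms and unit weights. An instance is *standard* if $\mathcal G$ has maximum degree at most four, $a\in[0,1]^{\mathcal V}$, and $\lambda=1/4$.

### 3.1. Sparse MRF inference

The sparse model charges for every nonzero estimate:

$$\min_{x,\ z\in\{0,1\}^{\mathcal V}}\Big\{\sum_{i\in\mathcal V}(x_i-a_i)^2+\sum_{ij\in\mathcal E}(x_i-x_j)^2+\lambda\sum_{i\in\mathcal V}z_i:\ x_i(1-z_i)=0\ \ \forall i\Big\}.\tag{2}$$

Up to the constant $\|a\|^2$, this is (1) with $Q$ equal to the identity plus the Laplacian of $\mathcal G$. A support $S$ has value

$$\Psi(S)=\|a\|^2+v(S)+\lambda|S|.$$

In a standard instance $Q_{SS}\mathbf 1\ge\mathbf 1\ge a_S\ge0$, so the minimizer $(Q_{SS})^{-1}a_S$ lies in $[0,1]^S$. Our results for (2) therefore hold with any bounds $\ell\le0$ and $u\ge\mathbf 1$.

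**Lemma 3.** *Fix $c>0$. In a standard instance, $v(S)$ can be computed within $N^{-c}$ in time $\tilde O(N)$.*

*Proof.* We have $I\preceq Q_{SS}\preceq9I$. The iteration $x\leftarrow x+(a_S-Q_{SS}x)/9$ contracts the error by a factor of at most $8/9$ and takes $O(N)$ operations. Thus $O(\log N)$ iterations with $O(\log N)$-bit numbers suffice. ∎

### 3.2. Robust MRF inference

The robust model charges for every discarded observation:

$$\min_{x,\ z\in\{0,1\}^{\mathcal V}}\ \sum_{i\in\mathcal V}(1-z_i)(x_i-a_i)^2+\sum_{ij\in\mathcal E}(x_i-x_j)^2+\lambda\sum_{i\in\mathcal V}z_i.\tag{3}$$

Vertex $i$ is *discarded* if $z_i=1$ and *kept* otherwise.

## 4. Reduction from cycle detection

Fix $k\ge2$ and a digraph with $m\ge2$ arcs and no isolated vertices. We first encode its closed walks in the diagonal of a product of sparse orthogonal matrices. We then turn the product into a graph in which a chain of supports reads the diagonal one entry at a time. Finally, we choose observations that make these supports nearly tie unless a closed walk exists.

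Several ingredients are borrowed. The first step uses a walk on arcs in the style of Szegedy [19] and Halmos' unitary dilation. The second combines the Feynman–Kitaev layering of a circuit, used for matrix inversion in [13], with Gremban's doubling of variables to remove signs [12].

### 4.1. Closed walks and orthogonal products

A *stage* is a matrix $W\in\{0,\pm1\}^{n\times n}$ with exactly two nonzeros in each row and column, and with $W^\top W=2I$.

For $n=2^h$, index the coordinates by $0,\dots,n-1$. For $t\in[h]$, let $H_t$ apply $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to each pair of indices that differ only in their $t$th least significant bit. Each $H_t$ is a symmetric stage, so $H_t^2=2I$. The Walsh–Hadamard matrix $n^{-1/2}H_h\cdots H_1$ is orthogonal, and its first row and column have all entries equal to $n^{-1/2}$.

**Lemma 4.** *In time $\tilde O(m)$ one can construct $n=2^h$ with $m\le n=O(m)$, an index set $\mathcal R$, and $n\times n$ stages $W_1,\dots,W_D$ with $4h\le D=O(\log m)$, such that $W=W_D\cdots W_1$ satisfies:*

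*(a) $W_{jj}\ge0$ for all $j\in\mathcal R$, and one of these entries is positive if and only if the digraph has a closed walk of length $k$;*

*(b) $W_t=W_{D+1-t}=H_t$ for all $t\in[h]$.*

*Proof.* Give each vertex $u$ a block of $s_u$ coordinates, where $s_u$ is the least power of four that is at least $4$ and at least the total degree of $u$. The union $\Sigma$ of the blocks satisfies $m\le|\Sigma|\le8m$. The first coordinate of a block is its *root*, and $\mathcal R$ is the set of roots. Give each arc $(u,u')$ a tail coordinate in the block of $u$ and a head coordinate in the block of $u'$, so that no two arcs share a tail coordinate or a head coordinate.

Define three matrices on $\Sigma$:

- $F$ applies the Walsh–Hadamard matrix to each block;
- $P_1$ sends the tail coordinate of each arc to its head coordinate, and all other coordinates to zero;
- $P_0$ is the coordinate projection onto the roots.

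The matrix $M=P_0FP_1F$ maps the unit vector at the root of $u$ to the sum, over arcs $(u,u')$, of $(s_us_{u'})^{-1/2}$ times the unit vector at the root of $u'$. Hence $M^k$ has property (a).

We next make the factors orthogonal. For each of the $2k$ occurrences in $M^k$ of a matrix $P\in\{P_0,P_1\}$, add a fresh copy $\Sigma'$ of $\Sigma$. Replace that occurrence by

$$\begin{pmatrix}P&I-PP^\top\\ I-P^\top P&P^\top\end{pmatrix}\quad\text{on }\Sigma\cup\Sigma'.$$

This is a permutation matrix, because $P$ is a $0/1$ matrix with at most one nonzero in each row and column. Pad the dimension to a power of two, $n=O(m)$, and extend all factors by the identity. If the input is supported on $\Sigma$, each fresh copy is zero before its factor is applied and is never used afterwards. The $\Sigma\times\Sigma$ block of the new product is therefore $M^k$.

Let $4^r=\max_us_u$. The extended matrix $2^rF$ is a product of $2r$ stages. Indeed, on a block of size $4^p$ we apply its $2p$ Hadamard stages and then repeat one of them $2(r-p)$ times. The coordinates outside $\Sigma$ are even in number, so we pair them and repeat one Hadamard stage $2r$ times. Each permutation can be absorbed into the preceding stage.

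Finally, add the sequence $H_1,\dots,H_h,H_h,\dots,H_1$, whose product is $2^hI$, at both ends. This gives (b) and preserves (a). The number of stages is $D=4kr+4h$. ∎

### 4.2. The graph

The *core* of $\mathcal G$ has vertices $(t,j,\sigma)$ with $0\le t\le D$, $0\le j<n$ and $\sigma\in\{+1,-1\}$. For each nonzero entry $(W_t)_{ij}$ and each $\sigma$, join

$$(t-1,\,j,\,\sigma)\quad\text{to}\quad\big(t,\ i,\ \sigma\,(W_t)_{ij}\big).$$

The $4n$ vertices in layers $0$ and $D$ are *ports*. Attach to each port a pendant path consisting of $\rho$ *inner* vertices followed by a *leaf*. Here $\rho=c_0D$, where $c_0$ is a sufficiently large absolute integer constant.

Let $\mathcal L$ be the set of leaves and $\mathcal I=\mathcal V\setminus\mathcal L$. We label each leaf by its port. The graph has maximum degree four and $m\le N=O(m\log m)$ vertices.

We now eliminate $\mathcal I$ from $Q$ by Schur complements. On the inner vertices of a path, $Q$ restricts to the tridiagonal matrix $T$ with diagonal $3$ and off-diagonal $-1$. Put

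$$\beta=(T^{-1})_{11},\qquad \varepsilon=(T^{-1})_{1\rho}=1/\det T,\qquad \alpha=2-\beta.$$

For a path with two inner vertices, $\beta=3/8$. Adding a vertex replaces $\beta$ by $1/(3-\beta)$ and multiplies the determinant by $3-\beta$. It follows that

$$\beta\in[3/8,\,2/5],\qquad\alpha\in[8/5,\,13/8],\qquad 3^{-\rho}\le\varepsilon\le2^{-\rho}.$$

Eliminating the inner vertices subtracts $\beta$ from the diagonal entries of the leaf and the port, and joins the two by an entry $-\varepsilon$. Let $C$ be the resulting block on the core. Its diagonal is $4-\beta$ at ports and $5$ elsewhere.

Since $C\mathbf 1\ge\mathbf 1$, we have $C\succeq I$, and $C^{-1}$ is nonnegative with row sums at most one. Let $K$ be the principal submatrix of $C^{-1}$ on the ports. Then $K$ is nonnegative, has row sums at most one, and satisfies $\|K\|\le1$. The Schur complement of $Q$ onto the leaves is

$$\tilde Q=\alpha I-\varepsilon^2K.\tag{4}$$

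Order the leaves in groups $j=0,1,\dots,n-1$. Within group $j$, use the order

$$\begin{aligned}&(0,j,+),\ (D,j,+),\ (0,j,-),\ (D,j,-)&&\text{if }j\in\mathcal R,\\&(0,j,+),\ (0,j,-),\ (D,j,+),\ (D,j,-)&&\text{if }j\notin\mathcal R.\end{aligned}$$

Let $S_i$ be the set of the first $i$ leaves.

**Proposition 1.** *In time $\tilde O(m)$ one can compute $K\mathbf 1$ and a vector $y\in[-1,3]^{\mathcal L}$ such that $g(S)=y(S)-(e^S)^\top Ke^S$ has the following properties.*

*(a) If the digraph has no closed walk of length $k$, then $g(S)\ge0$ for all $S\subseteq\mathcal L$.*

*(b) Otherwise, $g(S_i)\le-5^{-(D+1)}$ for some $i$.*

*Proof.* In the orthonormal coordinates $(x_{t,j,+}\pm x_{t,j,-})/\sqrt2$, the matrix $C$ splits as $C^+\oplus C^-$. Both parts are block tridiagonal, with diagonal blocks $(4-\beta)I,5I,\dots,5I,(4-\beta)I$. The $(t,t-1)$ block is $-|W_t|$ in $C^+$ and $-W_t$ in $C^-$.

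Let $J(s)$ be the tridiagonal matrix indexed by $0,\dots,D$, with diagonal $(4-\beta,5,\dots,5,4-\beta)$ and off-diagonal $-s$.

*The difference part.* The matrices $U_t=2^{-t/2}W_t\cdots W_1$, with $U_0=I$, are orthogonal and satisfy $U_t^\top W_tU_{t-1}=\sqrt2\,I$. Conjugation by $\operatorname{diag}(U_0,\dots,U_D)$ thus turns $C^-$ into $J(\sqrt2)\otimes I$.

Put $\Delta=\det J(\sqrt2)$ and $\bar\gamma=(J(\sqrt2)^{-1})_{00}$. Since $(J(\sqrt2)^{-1})_{D0}=2^{D/2}/\Delta$, the $(0,0)$, $(D,D)$ and $(D,0)$ blocks of $(C^-)^{-1}$ are

$$\bar\gamma I,\qquad\bar\gamma I,\qquad W/\Delta.$$

Hadamard's inequality gives $0<\Delta\le5^{D+1}$, and $C\succeq I$ gives $\|W/\Delta\|\le1$.

*The sum part.* For $0\le t\le h$, let $\Pi_t$ be the projection that averages over aligned blocks of $2^t$ consecutive indices. Take $t<h$ and a vector $w$ in the range of $\Pi_t-\Pi_{t+1}$. By Lemma 4(b),

$$|W_s|w=|W_s|^\top w=2w\quad(1\le s\le t),\qquad |W_{t+1}|w=0.$$

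The vectors $(\xi_0w,\dots,\xi_tw,0,\dots,0)$ therefore form an invariant subspace of $C^+$. On it, $C^+$ acts as the leading submatrix of $J(2)$ of order $t+1$. Let $\gamma_t$ be the $(0,0)$ entry of the inverse of that submatrix.

All row and column sums of every $|W_s|$ equal two. So the vectors that are constant on each layer also form an invariant subspace, on which $C^+$ acts as $J(2)$. Put $\gamma_h=(J(2)^{-1})_{00}$ and $\gamma'=(J(2)^{-1})_{D0}$.

It follows that the $(D,0)$ block of $(C^+)^{-1}$ is $\gamma'\Pi_h$, and that its $(0,0)$ block is

$$\Gamma=\sum_{t<h}\gamma_t(\Pi_t-\Pi_{t+1})+\gamma_h\Pi_h .$$

The same argument from the other end shows that the $(D,D)$ block is also $\Gamma$. In particular, $K\mathbf 1=(\gamma_h+\gamma')\mathbf 1$.

*Values on the chain.* Let $p^\pm$ and $q^\pm$ be the parts of $e^S$ with sign $\pm$ in layers $0$ and $D$, respectively. Put $p=p^++p^-$ and $\bar p=p^+-p^-$, and define $q,\bar q$ likewise. Then

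$$(e^S)^\top Ke^S=\underbrace{\tfrac12\big(p^\top\Gamma p+q^\top\Gamma q\big)+\gamma' q^\top\Pi_hp+\tfrac{\bar\gamma}2\big(\|\bar p\|^2+\|\bar q\|^2\big)}_{\kappa(S)}+\frac{\bar q^\top W\bar p}{\Delta}.\tag{5}$$

For $S=S_i$, both $p$ and $q$ have the form $(2,\dots,2,*,0,\dots,0)$, and each of $\bar p,\bar q$ is zero or a unit vector. Each $p^\top\Pi_tp$ and $q^\top\Pi_tq$ then takes $O(1)$ arithmetic operations, so $\kappa(S_i)$ takes $O(h)$. The coefficients $\gamma_t,\gamma',\bar\gamma$ are rationals of $O(D)$ bits, obtained from tridiagonal determinants. Hence all the numbers

$$y_i=\kappa(S_i)-\kappa(S_{i-1})$$

can be computed in time $\tilde O(m)$.

Let $\theta_i$ be the last term of (5) at $S_i$, so that $g(S_i)=-\theta_i$. By the choice of ordering, $\bar p$ and $\bar q$ are both nonzero only when $i=4j+2$ with $j\in\mathcal R$. In that case $\theta_i=W_{jj}/\Delta\in[0,1]$. Consequently,

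$$y_i=K_{ii}+2\sum_{l<i}K_{il}-\theta_i+\theta_{i-1}\in[-1,3].$$

If there is no closed walk, then all $\theta_i$ vanish, and Lemma 1 gives (a). Otherwise some $W_{jj}$ with $j\in\mathcal R$ is a positive integer, which gives (b). ∎

*Remark 1.* Orthogonality is what makes $\kappa$ easy to compute. If the layers were joined by the adjacency matrix of the digraph, the diagonal blocks of $K$ would count walks that enter the core and turn back. Those terms can be much larger than the cycle term, and we know no fast way to compute them.

### 4.3. Implications for MRF inference

In this subsection, the constants in error terms involving $\varepsilon$ are absolute. Put

$$\tau=\varepsilon^2\,5^{-(D+1)}/40.$$

Since $n\le2^D$ and $\varepsilon\le2^{-c_0D}$, we can choose $c_0$ so that the errors $O(n\varepsilon^4)$ in the next two propositions are at most $\tau$ in absolute value. We also choose it so that every error $O(n\varepsilon^2)$ in their proofs is below $1/1000$. Observations at leaves are rounded to dyadic rationals with error at most $\varepsilon^4$, which requires $O(D)$ bits.

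**Proposition 2.** *In time $\tilde O(m)$ one can compute $a\in[0,1]^{\mathcal V}$ such that (2), with $\lambda=1/4$, has an optimal support containing $\mathcal I$, and*

$$\Psi(\mathcal I\cup S)=\Psi(\mathcal I)+\frac{\varepsilon^2}{4\alpha}\,g(S)+O(n\varepsilon^4)\qquad\forall S\subseteq\mathcal L.$$

*Proof.* Put $\mu=\varepsilon^2/\alpha$ and $a_{\mathcal I}=\mathbf 1$. Before rounding, set

$$a_{\mathcal L}=\mathbf 1-\tilde Q\mathbf 1+\tfrac{\sqrt\alpha}{2}\big(\mathbf 1-\tfrac\mu2y\big).$$

Each entry is $1-\alpha+\sqrt\alpha/2+O(\varepsilon^2)$, and hence lies in $[0.01,0.04]$.

Take any support $X$. Let $x'$ and $x$ be the minimizers defining $v(X)$ and $v(X\cup\mathcal I)$, respectively. Then $x\ge0$. Choose $i\in\mathcal I$ with the least value $x_i$. At most one neighbor of $i$ is a leaf, so stationarity gives

$$(1+\deg i)\,x_i=1+\sum_{j:\,ij\in\mathcal E}x_j\ \ge\ 1+(\deg i-1)\,x_i .$$

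Thus $x\ge1/2$ on $\mathcal I$. Since $Q\succeq I$,

$$v(X)-v(X\cup\mathcal I)=(x'-x)^\top Q(x'-x)\ge\tfrac14|\mathcal I\setminus X|.$$

This shows $\Psi(X\cup\mathcal I)\le\Psi(X)$ and proves the first claim.

After elimination of $\mathcal I$, the matrix is $\tilde Q$ and the linear coefficient is $b=a_{\mathcal L}-Q_{\mathcal{LI}}(Q_{\mathcal{II}})^{-1}\mathbf 1$. Using $Q\mathbf 1=\mathbf 1$, we obtain

$$b=a_{\mathcal L}-\mathbf 1+\tilde Q\mathbf 1=\tfrac{\sqrt\alpha}2\,w,\qquad w_i=1-\tfrac\mu2y_i+O(\varepsilon^4).$$

By (4) and $\|K\|\le1$,

$$\begin{aligned}v(\mathcal I\cup S)-v(\mathcal I)&=-\tfrac14w_S^\top(I-\mu K_{SS})^{-1}w_S\\&=-\tfrac14\big(|S|-\mu\,y(S)+\mu\,(e^S)^\top Ke^S\big)+O(n\varepsilon^4).\end{aligned}$$

Adding the penalty $|S|/4$ completes the proof. ∎

**Proposition 3.** *Let $\nu=\alpha-1$. In time $\tilde O(m)$ one can compute $a\in[0,1]^{\mathcal V}$ such that every optimal solution of (3), with $\lambda=1/4$, keeps all of $\mathcal I$. For $S\subseteq\mathcal L$, the least objective value with kept set $\mathcal I\cup S$ is*

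$$n+\frac{\varepsilon^2}{4\alpha\nu}\,g(S)+O(n\varepsilon^4).$$

*Proof.* Put $\mu=\varepsilon^2/(\alpha\nu)$ and $a_{\mathcal I}=0$. Before rounding, set

$$a_{\mathcal L}=\sqrt{\alpha/(4\nu)}\,\big(\mathbf 1+\tfrac\mu2y\big).$$

These entries lie in $[0.8,0.82]$.

Suppose the kept set is $\mathcal I\cup S$. Eliminating $\mathcal I$ leaves the matrix $\Lambda-\varepsilon^2K$, where $\Lambda$ is diagonal with entries $\alpha$ on $S$ and $\nu$ on $\mathcal L\setminus S$. The minimum of the quadratic terms is

$$\begin{aligned}\|a_S\|^2-a_S^\top\big[(\Lambda-\varepsilon^2K)^{-1}\big]_{SS}\,a_S&=\frac\nu\alpha\|a_S\|^2-\frac{\varepsilon^2}{\alpha^2}\,a_S^\top K_{SS}\,a_S+O(n\varepsilon^4)\\&=\tfrac14|S|+\tfrac\mu4\,g(S)+O(n\varepsilon^4).\end{aligned}$$

Adding the penalty $(4n-|S|)/4$ gives the stated value.

It remains to show that no vertex of $\mathcal I$ is discarded. Charge each pendant path with its edge terms, and with the data terms and penalties of its inner vertices and leaf. If one of these vertices is discarded, the charge is at least $1/4$. Otherwise, let $l$ be the leaf and $p$ the port. Eliminating the inner vertices shows that the charge is at least

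$$\min_{x_l,x_p}\ (x_l-a_l)^2+\nu(x_l^2+x_p^2)-2\varepsilon x_lx_p=\frac\nu\alpha a_l^2-O(\varepsilon^2)\ge\frac14-O(\varepsilon^2).$$

A discarded core vertex costs $1/4$ in addition to these $4n$ charges.

Now suppose an inner vertex is discarded. If its path has a second discarded vertex, the charge is at least $1/2$. Otherwise the leaf is kept, and so is one of the two inner vertices nearest to it. Then $a_l$ is a signed sum of at most four residuals whose squares are charged to the path. By Cauchy–Schwarz, the charge is at least $1/4+a_l^2/4>3/8$.

Thus discarding any vertex of $\mathcal I$ gives value at least $n+1/8-O(n\varepsilon^2)>n$. Discarding all leaves and taking $x=0$ gives value $n$. ∎

**Theorem 1.** *For every fixed $k\ge2$ there are a constant $c$ and a deterministic $\tilde O(m)$-time algorithm with the following property. Given a digraph with $m$ arcs, it outputs a rational $\zeta$ and a standard instance of (2), with $N=O(m\log m)$ vertices and observations of at most $c\log N$ bits. The optimal value is less than $\zeta-N^{-c}$ if the digraph has a closed walk of length $k$, and greater than $\zeta+N^{-c}$ otherwise. The same holds for (3).*

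*Proof.* Let $\zeta_0=\Psi(\mathcal I)$ for (2), and $\zeta_0=n$ for (3). In Propositions 2 and 3, the coefficient of $g$ is at least $\varepsilon^2/8$. By Proposition 1, the optimal value is at most $\zeta_0-4\tau$ if a closed walk exists, and at least $\zeta_0-\tau$ otherwise.

Since $\tau\ge2^{-O(D)}$ and $D=O(\log N)$, we have $\tau>N^{-c}$ for some $c$ depending only on $k$. We enlarge $c$ to cover the bit length of the observations. Finally, we compute any $\zeta\in[\zeta_0-3\tau,\ \zeta_0-2\tau]$, using Lemma 3 in the case of (2). ∎

**Corollary 1.** *Let $\delta>0$. Under Hypothesis 1, there is a $c$ such that no $O(N^{2-\delta})$-time algorithm approximates the optimal value of (2) within $N^{-c}$ on all standard instances with observations of at most $c\log N$ bits. The same holds for (3). Under Hypothesis 2, both statements hold with $N^{3/2-\delta}$ in place of $N^{2-\delta}$.*

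*Proof.* We may assume $\delta<1/2$. If such an algorithm existed for every $c$, Theorem 1 would detect closed walks of every fixed length with the same exponent, up to logarithmic factors. Lemma 2 gives a contradiction. ∎

*Remark 2.* Some accuracy requirement is necessary. Restricting each $x_i$ in (2) to the multiples of $1/r$ in $[0,1]$ changes the optimum by $O(N/r)$. The restricted problem is a minimum cut problem with $O(Nr^2)$ arcs [14]. For fixed $\eta>0$, additive error $\eta N$ is therefore attainable in almost linear time [9]. Under either hypothesis, Corollary 1 rules out an almost-linear-time method whose dependence on $1/\eta$ is polylogarithmic.

## 5. Complexity of extreme bases

### 5.1. Sparse quadratic cases

The reduction already uses a chain of supports, so it applies directly to extreme bases.

**Theorem 2.** *Consider standard instances of (2) with observations of at most $c\log N$ bits. For every fixed $c$, the extreme base of a given ordering can be computed with entrywise error $N^{-c}$ in time $\tilde O(N^2)$. Under Hypothesis 1, for every $\delta>0$ there is a $c$ for which time $O(N^{2-\delta})$ does not suffice.*

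*Proof.* For the upper bound, apply Lemma 3 to each prefix.

For the lower bound, take the instance of Theorem 1. Order $\mathcal I$ first, and then the leaves as in §4.2. If a closed walk exists, Propositions 1(b) and 2 give a prefix with $\Psi<\zeta-N^{-c}$. Otherwise every support has $\Psi>\zeta+N^{-c}$. An approximate extreme base distinguishes the two cases, and Lemma 2(i) applies. ∎

In [11], an extreme base and a single subproblem have the same cubic operation bound. Lemma 3 and Theorem 2 show that, under Hypothesis 1, this parity is lost once algorithms exploit sparsity at inverse-polynomial accuracy. The two exponents are then $2$ and $1$.

### 5.2. Dense quadratic cases

We return to general Stieltjes matrices, with $a\ge0$, $\ell=0$ and $u=\infty$. For $p\times p$ matrices $A,B_1,B_2$, let

$$Q=I-E,\qquad E=\begin{pmatrix}0&A&B_1\\A^\top&0&B_2\\B_1^\top&B_2^\top&0\end{pmatrix},\qquad a=\begin{pmatrix}0\\0\\\mathbf 1\end{pmatrix}.$$

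For $S\subseteq[p]$, let $\hat v(S)$ be the value of $v$ on the first two blocks together with the subset $S$ of the third. If $\|E\|\le1/2$, the Neumann series gives

$$-\hat v(S)=|S|+\|B_1e^S\|^2+\|B_2e^S\|^2+2(B_1e^S)^\top A\,(B_2e^S)+R_S.\tag{6}$$

Here $R_S$ consists of terms of degree at least four in $E$, and $|R_S|\le2p\|E\|^4$.

**Proposition 4.** *Triangle detection in a $p$-vertex graph reduces in time $\tilde O(p^2)$ to approximating either the optimal value of (1) or one extreme base, within $p^{-O(1)}$. The instance has $N=3p$, entries of $O(\log p)$ bits, $a\ge0$, $\ell=0$, $u=\infty$, and a Stieltjes matrix with condition number at most three.*

*Proof.* Let $X$ be the adjacency matrix, with columns $X_1,\dots,X_p$, and put $X_0=0$. Set $\eta=1/(512p^5)$, $A=\eta X$ and $B_1=B_2=B$, where the $j$th column of $B$ is $\eta(\mathbf 1+X_j-X_{j-1})\ge0$. Then $E\ge0$ and $\|E\|\le4p\eta\le1/2$, so $|R_S|\le\eta^3$.

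Put $K=2B^\top B+2B^\top AB$, which is symmetric and nonnegative. Since $Be^{[j]}=\eta(j\mathbf 1+X_j)$,

$$(e^{[j]})^\top Ke^{[j]}=\underbrace{2\eta^2\|j\mathbf 1+X_j\|^2+2\eta^3\big(j^2\,\mathbf 1^\top X\mathbf 1+2j\,X_j^\top X\mathbf 1\big)}_{\kappa_j}+2\eta^3(X^3)_{jj}.$$

All the $\kappa_j$ take $O(p^2)$ operations in total. Put $\kappa_0=0$. Give the first two blocks fixed cost zero, and give element $j$ of the third block fixed cost $1+\kappa_j-\kappa_{j-1}$. Because $v$ is nonincreasing, some optimal support contains the first two blocks.

If there is no triangle, Lemma 1 and (6) show that the optimum is at least $-\eta^3$. If $j$ lies in a triangle, then $(X^3)_{jj}\ge2$, and the prefix ending at element $j$ of the third block has value at most $-3\eta^3$. ∎

Thus a truly subcubic algorithm for either task gives one for triangle detection. All known algorithms of that speed use fast matrix multiplication; see [20]. In exact arithmetic, the connection with matrix multiplication can be made unconditional. We use algebraic computation trees, which allow real constants, the four arithmetic operations and comparisons.

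**Theorem 3.** *Every algebraic computation tree that outputs $v([1]),\dots,v([N])$ for all $N\times N$ Stieltjes matrices $Q$ and all $a\ge0$ performs $\Omega(N^\omega)$ operations in the worst case. For every $\delta>0$, $O(N^{\omega+\delta})$ operations suffice.*

*Proof.* For the upper bound we use a factorization, as in [16]. Write $Q=L\Lambda L^\top$, with $L$ unit lower triangular and $\Lambda$ diagonal. Recursive block elimination computes this in $O(N^{\omega+\delta})$ operations [7], and

$$v([i])=-\sum_{j\le i}(L^{-1}a)_j^2/\Lambda_{jj}.$$

For the lower bound we use two classical results. A rational function computed with $s$ nonscalar multiplications and divisions has a gradient computable with at most $3s$ of them [4]. The tensor of $p\times p$ matrix multiplication has border rank at least $p^\omega$ [6].

Let $p=\lfloor N/3\rfloor$ and $\Phi(Q,a)=-\sum_{j=1}^pv([2p+j])$, viewed as a rational function. Suppose the tree performs at most $s$ operations. The admissible inputs have nonempty interior, so some path of the tree is followed on a nonempty open set. That path computes the outputs as rational functions. Hence $\nabla\Phi$ has a straight-line program with at most $3s$ nonscalar steps, defined on a dense set of inputs.

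Following Strassen, expand all intermediate results in Taylor series at such an input. The quadratic part of a product or quotient is a linear combination of the quadratic parts of its operands, plus one product of two linear forms. The quadratic parts of all entries of $\nabla\Phi$ therefore lie in the span of $3s$ such products. It follows that the third derivative of $\Phi$ has tensor rank at most $6s$ on a dense set. By continuity, it has border rank at most $6s$ at $Q=I$, for every $a$.

Now use the block form above on the first $3p$ coordinates. By (6), the cubic term of $\Phi$ is

$$2\operatorname{tr}\big((B_1Z)^\top A\,(B_2Z)\big),$$

where $Z$ is the invertible matrix with columns $e^{[1]},\dots,e^{[p]}$. After an invertible linear change of variables, this is the matrix multiplication tensor. Restriction does not increase border rank, so $6s\ge p^\omega$. ∎

## 6. Conclusion

Under the $k$-cycle hypothesis, adding indicators to Gaussian MRF inference raises the cost of inverse-polynomial accuracy from nearly linear to at least essentially quadratic, even with unit weights and bounded degree. The bound is tight for extreme bases of the sparse model. We do not prove a matching upper bound for the optimization problems, and our graphs are not grids. For dense matrices, the exponent $3$ for extreme bases in [11] cannot be lowered below $\omega$, and it can be lowered to $\omega$ when $a\ge0$ and the bounds are inactive. Whether $\omega$ is attainable with active bounds is not settled here.
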